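# Sampling from a Guidance Classifier Alone: Two Noise Levels and the Optimal Cross-Entropy Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classifier guidance combines a score with a noise-conditional classifier, and existing guarantees require both to be accurate. We ask what can be sampled when the score is discarded and only a binary classifier, at finitely many noise levels, remains.

For bounded data, one noise level never determines the distribution, while two determine a generic one. We then allow the classifier to be inexact. Suppose the low-order moments of the data avoid one algebraic hypersurface. Then any measurable classifiers with conditional KL $\varepsilon^2$ on a grid of $O(\log(1/\varepsilon))$ noise levels yield, through a convex program, a sampler with KL error $\varepsilon^{2-O(1/\log\log(1/\varepsilon))}$ in fixed dimension. No score, samples or classifier smoothness are needed. A matching lower bound shows that this rate is optimal, including the iterated logarithm. Finally, we give a $d$-dimensional example in which five noise levels control the total variation error at the sharp rate $\widetilde\Theta(\sqrt d\,\varepsilon)$.

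## 1 Introduction

*Classifier guidance* [DN21] samples from a class $y$ by adding the gradient of a learned approximation of $\log p_t(y\mid x)$ to a learned score $\nabla\log p_t(x)$. The classifier is trained with the cross-entropy loss on a finite grid of noise levels.

Sahu, Banerjee and Wu [SBW26] connect this loss to the sampling error. For bounded data and smooth classifiers with conditional KL $\varepsilon^2$, their KL bound for the guided sampler contains a guidance term $\widetilde O(d\varepsilon)$ and a separate score error.

The second term looks indispensable. A binary classifier reports only the ratio of two unknown densities, and a ratio does not see a common factor. However, both densities evolve under the same forward process, which strongly constrains any common factor. This suggests two questions.

- **Q1.** At how many noise levels must the classifier be known before it determines the data distribution?
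- **Q2.** If the classifier is accurate only in cross-entropy, how well can one sample using nothing else?

### 1.1 Our contributions

**Two noise levels are necessary and generically sufficient.** At a single noise level, every bounded distribution shares its classifier with one of disjoint support. At two levels, we prove uniqueness under a geometric condition on the classes, and deduce it for a dense $G_\delta$ set of distributions.

**Cross-entropy alone controls the sampling error, at an optimal rate.** We derive a linear system that recovers the denoiser from a binary classifier whenever a certain polynomial in the moments is nonzero. Under this condition, conditional KL $\varepsilon^2$ gives sampling KL $\varepsilon^{2-o(1)}$, and we determine the exact order of the $o(1)$. Relative to [SBW26], the exponent nearly doubles, and the score and smoothness assumptions disappear. In exchange, we need nondegenerate data and fixed dimension, and our sampler is not claimed to be efficient.

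**The dimension dependence can be polynomial.** We give an example where the squared error is $\widetilde O(d\varepsilon^2)$ among models with bounded density ratio, and where the factor $d$ is necessary.

### 1.2 Related work

**Generative models from classifiers.** Noise-contrastive estimation [GH12] recovers a density by classifying it against a known reference. Classification diffusion models [YEM24] recover the denoiser from a classifier of the *noise level*, one of whose classes is pure Gaussian noise. In our setting neither class is known. We are not aware of an earlier recovery guarantee in this setting from finitely many noise levels or from an inexact classifier.

**Inverse problems.** Bal and Uhlmann [BU10, BU13] recover coefficients of elliptic equations from ratios of solutions. Their transport equation is the analogue of our equation $L_0U=0$, which is also the Kolmogorov equation used in the appendix of [SBW26]. They rely on boundary data, or on $d$ ratios with independent gradients. We have a single ratio and generate the missing equations by commutators. At one noise level, our identity (A.1) is the cross-relation of blind channel identification [XLTK95].

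**Divergences between Gaussian mixtures.** Jung and Gao [JG26] obtain a sharp exponent $1-\Theta(1/\log\log(1/\varepsilon))$ between total variation and Hellinger distance. We use the same device of truncating at polynomial degree $\log(1/\varepsilon)/\log\log(1/\varepsilon)$, and moment matching for the lower bound. Their hypothesis compares the two densities, whereas ours compares only the label posteriors.

### 1.3 Organization

Section 2 fixes notation, Section 3 states the results, and the appendices contain the proofs.

## 2 Preliminaries

### 2.1 Notation

Let $\mathcal P_R$ be the set of laws of $(Z,Y)\in\mathbb R^d\times\{0,1\}$ with $|Z|\le R$. It is compact in the weak topology. A larger label set reduces to this case by merging all non-target labels, which can only decrease the conditional KL.

We write $\gamma_\beta=\mathcal N(0,\beta I_d)$, $A:B=\operatorname{Tr}(AB)$ and $[L,L']=LL'-L'L$. The squared Hellinger distance is $H^2(p,q)=\int(\sqrt p-\sqrt q)^2\le D_{\rm KL}(p\|q)$.

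### 2.2 Noisy classifiers in natural coordinates

The forward process gives $X_t=\lambda_tZ+\sigma_t\xi$, where $\xi\sim\gamma_1$, $\lambda_t=e^{-t}$ and $\sigma_t^2=1-e^{-2t}$. For a data law $P$, let $p_t$ be the joint law of $(X_t,Y)$, and let $h_t(x)=p_t(1\mid x)$ be its *Bayes classifier*. The conditional KL, or excess cross-entropy, of a classifier $\hat h_t$ is

$$\mathcal L_t(\hat h_t)=\mathbb E_{p_t}\,D_{\rm KL}\big(\mathrm{Bern}(h_t(X_t))\,\|\,\mathrm{Bern}(\hat h_t(X_t))\big).$$

We use the coordinates $\theta=\lambda_tx/\sigma_t^2$ and $\beta=\beta_t=\lambda_t^2/\sigma_t^2$. Define

$$U_y(\theta,\beta)=\mathbb E_P\big[\mathbf 1_{Y=y}\,e^{\theta\cdot Z-\beta|Z|^2/2}\big],\qquad U=U_0+U_1 .$$

In these coordinates, $p_t(d\theta,y)=U_y\,\gamma_\beta(d\theta)$ and $h=U_1/U$. For a second law $Q$ we write $q_t$, $V_y$ and $V$. Unless stated otherwise, $\nabla$ and $\Delta$ act on $\theta$.

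For $P\in\mathcal P_R$, the functions $U_y$ are entire of exponential type on $\mathbb C^{d+1}$. They satisfy $DU_y=0$, where $D=\partial_\beta+\frac12\Delta$. For real $\theta$ and $\beta\ge0$,

$$P(y)\,e^{-R|\theta|-\beta R^2/2}\le U_y\le P(y)\,e^{R|\theta|}. \tag{2.1}$$

If $\eta$ is a compactly supported signed measure with moments $m_\alpha=\int z^\alpha d\eta$, then

$$\int\Big(\int e^{\theta\cdot z-\beta|z|^2/2}\,\eta(dz)\Big)^2\gamma_\beta(d\theta)=\sum_\alpha\frac{\beta^{|\alpha|}m_\alpha^2}{\alpha!}, \tag{2.2}$$

since both sides equal $\iint e^{\beta z\cdot z'}\eta(dz)\eta(dz')$.

## 3 Main results

### 3.1 Two noise levels are necessary and generically sufficient

Some distributions cannot be recovered from any number of noise levels. If $Z=(Z',Z'')$ with $Z''$ independent of $(Z',Y)$, the classifier does not depend on the law of $Z''$. A positive result must therefore exclude some laws.

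We say that a set of times *determines* $P$ if no other boundedly supported law has the same Bayes classifiers at those times.

**Theorem 3.1.** *Let $d\ge2$, and let $t\neq t'$ be positive.*

1. *The set $\{t\}$ determines no $P\in\mathcal P_R$.*
2. *Let $H_y$ be the convex hull of the support of class $y$. The set $\{t,t'\}$ determines $P$ if the following hold:*
   - *each $H_y$ is a nonempty polytope whose vertices are isolated points of the support of class $y$;*
   - *$H_1$ lies in the interior of $H_0$;*
   - *no edge of $H_0$ is parallel to an edge of $H_1$, and the point of $H_0$ farthest from $H_1$ is unique.*
3. *The laws determined by $\{t,t'\}$ form a dense $G_\delta$ subset of $\mathcal P_R$.*

*Proof.* See Appendix A.1.

Part 2 constrains only the outer geometry of the two classes. Away from the vertices, the distribution is arbitrary.

### 3.2 A linear system for the denoiser

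For a quantitative result we need an explicit inversion. Regard $h$ as a multiplication operator and define

$$L_0=[D,h],\qquad L_1=[D,L_0],\qquad L_{k+1}=[L_0,L_k]\quad(k\ge1).$$

Each has the form $L_k=A_k:\nabla^2+b_k\cdot\nabla+c_k$, with coefficients that depend only on $h$. Put $v=\nabla h$, $J=\nabla^2h$ and $c=Dh$. Expanding the commutators gives $L_0=v\cdot\nabla+c$, $A_1=J$, $b_1=2\nabla c$, and, for $k\ge1$,

$$A_{k+1}=(v\cdot\nabla)A_k-A_kJ-JA_k,\qquad b_{k+1}=(v\cdot\nabla)b_k-Jb_k-A_k:\nabla^2v-2A_k\nabla c. \tag{3.1}$$

Since $DU=D(hU)=0$, every $L_k$ annihilates $U$. Dividing by $U$ gives

$$A_k:\mathbb E[ZZ^\top\mid X_t=x]+b_k\cdot\mathbb E[Z\mid X_t=x]+c_k=0. \tag{3.2}$$

Let $K=(d+1)(d+2)/2$, and let $M$ be the matrix with rows $(A_k,b_k)\in\mathbb R^{d(d+1)/2}\times\mathbb R^d$ for $0\le k<K$. Let $r_*$ be the largest rank of $(A_k)_{k<K}$ when the derivatives of $h$ are treated as free variables.

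Let $\Pi(P)$ be the sum of squares of the minors of $M$ of order $r_*+d$, evaluated at $(\theta,\beta)=(0,0)$. We call $P$ *nondegenerate* if $\Pi(P)>0$.

**Theorem 3.2.**

1. *$\Pi$ is a polynomial in the moments $\mathbb E[Z^\alpha\mathbf 1_{Y=y}]$ with $|\alpha|\le K$.*
2. *If $P\in\mathcal P_R$ is nondegenerate, the equations (3.2) with $k<K$ determine the denoiser $\mathbb E[Z\mid X_t=x]$ for almost every $(x,t)$.*
3. *Fix class sizes $n_0,n_1\ge K^2$. The empirical law of Lebesgue-almost every dataset with these class sizes is nondegenerate.*

*In particular, the nondegenerate laws are open and dense in $\mathcal P_R$.*

*Proof.* See Appendix A.2.

### 3.3 Sampling under cross-entropy control alone

A trained classifier need not have derivatives, so we use (3.2) only in the analysis. Given measurable classifiers $\hat h_t$ for $t$ in a finite set $\mathcal T$, our procedure chooses $Q\in\mathcal P_R$ to minimize

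$$\mathcal J(Q)=\max_{t\in\mathcal T}\int(V_1-\hat h_tV)^2\,d\omega_t,\qquad d\omega_t=e^{-3R|\theta|-\beta_tR^2/2}\,d\gamma_{\beta_t}. \tag{3.3}$$

The objective is convex and weakly continuous in $Q$, so a minimizer exists. The procedure then samples from $q_\delta$, where $\delta>0$ is the usual early-stopping time.

**Theorem 3.3.** *Fix $d$, $R$, $\delta>0$, $\kappa>0$ and $0<t_-<t_+$. There are constants $C,\varepsilon_0>0$, depending only on these parameters, with the following property. Let $\varepsilon\le\varepsilon_0$, and assume:*

1. *$P\in\mathcal P_R$, $\Pi(P)\ge\kappa$ and $\min_yP(y)\ge\kappa$.*
2. *$\mathcal T\subset[t_-,t_+]$ meets every subinterval of length $1/\log(1/\varepsilon)$.*
3. *$\mathcal L_t(\hat h_t)\le\varepsilon^2$ for all $t\in\mathcal T$.*

*Then every minimizer $Q$ of (3.3) satisfies*

$$D_{\rm KL}(p_\delta\,\|\,q_\delta)\le\varepsilon^{\,2-C/\log\log(1/\varepsilon)}.$$

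*Proof.* See Appendix A.3.

The bound concerns joint laws. By the chain rule, the same bound divided by $P(y)$ holds for conditional sampling from class $y$. The target time $\delta$ may lie below every noise level at which the classifier was trained.

### 3.4 Rate optimality

**Theorem 3.4.** *Let $0<\delta<t_-$. Let $P\in\mathcal P_R$ be such that $P(dz,1)$ dominates a positive multiple of Lebesgue measure on some cube. There is $c>0$ such that, for all small $\varepsilon$, some $Q\in\mathcal P_R$ satisfies:*

1. *$Q$ has the same class probabilities and the same value of $\Pi$ as $P$.*
2. *The Bayes classifier of $Q$ has conditional KL at most $\varepsilon^2$ under $P$, for every $t\ge t_-$.*
3. *$H^2(p_\delta,q_\delta)\ge4\,\varepsilon^{\,2-c/\log\log(1/\varepsilon)}$.*

*Proof.* See Appendix A.4.

By openness, such a $P$ can be chosen nondegenerate. The classifier in part 2 is then a valid input for both $P$ and $Q$. By the triangle inequality for $H$, every procedure has KL error at least $\varepsilon^{2-c/\log\log(1/\varepsilon)}$ on one of them. Thus, for $\delta<t_-$ and small $\kappa$, the minimax error in the setting of Theorem 3.3 is

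$$\varepsilon^{\,2-\Theta(1/\log\log(1/\varepsilon))}.$$

### 3.5 An example with sharp dimension dependence

Theorem 3.3 does not track $d$. The next example shows that a single binary label can also constrain high-dimensional data at polynomial accuracy.

Put $S(z)=(|z|^2-d)/\sqrt{2d}$. Let $P$ have two equally likely classes, with laws $\gamma_1$ for class $0$ and $S^2\gamma_1$ for class $1$.

**Theorem 3.5.** *Fix $B\ge2$ and five distinct positive times, the largest being $t_*$. Suppose the $Z$-marginal of $Q$ is at most $B$ times that of $P$. Suppose also that, at these five times, the Bayes classifier of $Q$ has conditional KL at most $\varepsilon^2\le e^{-2}$ under $P$. Then*

$$\mathrm{TV}(p_{t_*},q_{t_*})\le C\sqrt d\,\varepsilon\log^3(1/\varepsilon).$$

*For every $\varepsilon\le c/\sqrt d$, some such $Q$ has $\mathrm{TV}(p_{t_*},q_{t_*})\ge c\sqrt d\,\varepsilon$. The constants $C,c>0$ depend only on $B$ and the five times.*

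*Proof.* See Appendix A.5.

## 4 Conclusion

For generic bounded data, a guidance classifier already specifies the generative model. Two exact noise levels identify it, and cross-entropy control on a logarithmic grid recovers it with almost no loss in the exponent.

Three questions remain open. We have not characterized all laws that cannot be recovered, we have no rate for two noise levels, and we do not give an efficient algorithm.

## References

- [BG73] Yu. Brudnyi and M. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Math. USSR Izvestiya*, 1973.
- [BU10] G. Bal and G. Uhlmann. Inverse diffusion theory of photoacoustics. arXiv:0910.2503.
- [BU13] G. Bal and G. Uhlmann. Reconstruction of coefficients in scalar second-order elliptic equations from knowledge of their solutions. arXiv:1111.5051.
- [DN21] P. Dhariwal and A. Nichol. Diffusion models beat GANs on image synthesis. *NeurIPS*, 2021.
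- [GH12] M. Gutmann and A. Hyvärinen. Noise-contrastive estimation of unnormalized statistical models, with applications to natural image statistics. *JMLR*, 2012.
- [H90] L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 1990.
- [J97] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
- [JG26] J. Jung and C. Gao. Sharp inequalities between total variation and Hellinger distances for Gaussian mixtures. arXiv:2602.03202.
- [SBW26] S. Sahu, A. Banerjee and Y. Wu. Provably reliable classifier guidance via cross-entropy control. arXiv:2601.21200.
- [XLTK95] G. Xu, H. Liu, L. Tong and T. Kailath. A least-squares approach to blind channel identification. *IEEE Trans. Signal Processing*, 1995.
- [YEM24] S. Yadin, N. Elata and T. Michaeli. Classification diffusion models: revitalizing density ratio estimation. arXiv:2402.10095.

## A Proofs of the main theoretical results

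### A.1 Proof of Theorem 3.1

**Part 1.** Take $u$ with $|u|>2R$. Reweight $P$ proportionally to $e^{\beta_tu\cdot Z}$, and let $Q$ be the resulting law of $(Z+u,Y)$. Then $V_y(\theta,\beta_t)=Ce^{\theta\cdot u}U_y(\theta,\beta_t)$, with $C$ independent of $y$. The classifiers agree at time $t$, and the supports are disjoint.

**Part 2.** Put $\mu_y=P(\cdot,y)$ and $g_\beta(z)=e^{-\beta|z|^2/2}$. Call a pair $(\nu_0,\nu_1)$ of compactly supported finite signed measures a *solution* if

$$(g_\beta\mu_0)*(g_\beta\nu_1)=(g_\beta\mu_1)*(g_\beta\nu_0)\qquad\text{for }\beta\in\{\beta_t,\beta_{t'}\}. \tag{A.1}$$

Equality of classifiers means $U_0V_1=U_1V_0$, which is the Laplace transform of (A.1). Solutions form a vector space, so it suffices to show that $(\mu_0,\mu_1)$ spans it.

We use the Titchmarsh–Lions theorem [H90, Theorem 4.3.3]: for compactly supported distributions, the convex hull of the support of a convolution is the Minkowski sum of the convex hulls of the two supports.

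Take a nonzero solution. Both components are then nonzero, and the convex hulls $T_y$ of their supports satisfy $H_0+T_1=H_1+T_0$. Writing $s_H(e)=\max_{z\in H}e\cdot z$, define

$$\psi=s_{T_0}-s_{H_0}=s_{T_1}-s_{H_1}.$$

*Step 1: the equation near an exposed vertex.* Suppose a direction $e$ exposes single vertices $z_0\in H_0$ and $z_1\in H_1$. These are isolated atoms, of masses $a_0,a_1>0$. Hence there is $\tau>0$ such that every other point $z\in\operatorname{supp}\mu_y$ has $e\cdot z\le e\cdot z_y-\tau$.

Put $\tilde\nu_y=\nu_y(z_y+\cdot)$. Only the two atoms contribute to (A.1) at points $z_0+z_1+x$ with $e\cdot x>\psi(e)-\tau$. On this half-space, (A.1) reads

$$a_0\,\tilde\nu_1(dx)=a_1\,e^{\beta(z_1-z_0)\cdot x}\,\tilde\nu_0(dx).$$

Comparing the two values of $\beta$ gives

$$\operatorname{supp}\tilde\nu_0\cap\{x:e\cdot x>\psi(e)-\tau\}\subset(z_1-z_0)^\perp. \tag{A.2}$$

*Step 2: $\psi$ is convex.* The function $\psi$ is locally convex wherever $s_{H_0}$ or $s_{H_1}$ is locally linear. Every remaining direction is orthogonal to an edge of each polytope. Since these edges are not parallel, such directions lie in finitely many subspaces of codimension two.

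Almost every segment avoids these subspaces, so $\psi$ is convex by continuity. It is also positively homogeneous. Therefore $\psi=s_F$ for a compact convex set $F$, and $T_y=H_y+F$.

*Step 3: $F=\{0\}$.* Otherwise, let $x_*\ne0$ be a point of $F$ of largest norm. It is the unique maximizer of $x\mapsto x_*\cdot x$ on $F$.

Choose directions $e_k\to x_*$ that expose single points of $H_0$, $H_1$ and $F$; almost every direction does. Along a subsequence, the first two points are fixed vertices $z_0,z_1$, and the third points $x_k$ converge to $x_*$.

Since $z_0+x_k$ is an extreme point of $T_0$, it lies in $\operatorname{supp}\nu_0$. Thus (A.2) gives $(z_1-z_0)\cdot x_k=0$. In the limit, $s_{H_0}(x_*)=s_{H_1}(x_*)$, which contradicts $H_1\subset\operatorname{int}H_0$. So every nonzero solution has $\psi=0$ and $T_0=H_0$.

*Step 4: removing one atom.* Let $z_0$ be the point of $H_0$ farthest from $H_1$, let $z'$ be its projection on $H_1$, and put $e=z_0-z'$. Any $z$ with $e\cdot z\ge e\cdot z_0$ is at distance at least $|e|$ from $H_1$. By uniqueness of $z_0$, the direction $e$ exposes only $z_0$ in $H_0$.

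The point $z'$ is a convex combination of vertices $z_1$ of the face of $H_1$ exposed by $e$. For each such $z_1$, a small perturbation of $e$ exposes exactly $z_0$ and $z_1$. By (A.2), every $x\in\operatorname{supp}\tilde\nu_0$ near $0$ is orthogonal to all these vectors $z_0-z_1$, and hence to $e$. As $z_0+x\in H_0$, this forces $x=0$.

So $z_0$ is isolated in $\operatorname{supp}\nu_0$. Subtract the multiple of $(\mu_0,\mu_1)$ that cancels this atom. The first component of the resulting solution is supported in $H_0\setminus\{z_0\}$, so its convex hull is not $H_0$. By Step 3, this solution is zero.

**Part 3.** Fix a metric for weak convergence. For an integer $k$, consider the laws $P\in\mathcal P_R$ for which some $Q\in\mathcal P_k$ at distance at least $1/k$ satisfies $U_0V_1=U_1V_0$ at both times. This set is closed, by compactness of $\mathcal P_k$. The determined laws are the complement of the union of these sets, so they form a $G_\delta$.

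For density, approximate any law by a finitely supported one in the open ball, with both labels present. Add class-$0$ atoms of small mass, still in the open ball, whose convex hull contains all existing atoms in its interior. Almost every small perturbation of the locations then satisfies the conditions of part 2. $\square$

### A.2 Proof of Theorem 3.2

**Part 1.** Let $\phi=\log U$. The equation $L_0U=0$ gives $c=-v\cdot\nabla\phi$. By (3.1), $A_k$ and $b_k$ are universal polynomials in the $\theta$-derivatives of $h$ and $\phi$ of orders $1,\dots,k+1$. Moreover, $A_k$ involves only $h$. Since $U(0,0)=1$, these derivatives at the origin are polynomials in the moments of order at most $K$.

**Part 2.** A minor that is nonzero at the origin is nonzero almost everywhere, by analyticity. At such a point, $M$ has rank at least $r_*+d$, while its $A$-block has rank at most $r_*$. Hence

$$\operatorname{rank}M=r_*+d,\quad\text{and the row space of }M\text{ contains }\{0\}\times\mathbb R^d. \tag{A.3}$$

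Linear combinations of (3.2) therefore isolate each coordinate of the denoiser.

**Part 3.** We first show that some minor of order $r_*+d$ is a nonzero polynomial in the derivatives of $h$ and $\phi$.

Fix derivatives of $h$ for which $v\ne0$ and the $A_k$ have rank $r_*$. Both conditions hold for almost every choice. Induction in (3.1) gives, for $k\ge1$,

$$b_k=-2\,\nabla^{k+1}\phi\,[v,\dots,v,\cdot\,]+(\text{terms with no derivative of }\phi\text{ of order above }k).$$

As $v\neq0$, we can prescribe $b_1,\dots,b_{K-1}$ arbitrarily by choosing the derivatives of $\phi$ in increasing order. Set $b_k=0$ at $r_*$ indices whose $A_k$ are independent. At least $K-1-r_*\ge d$ positive indices remain, and at $d$ of them we let the $b_k$ form a basis of $\mathbb R^d$. Then $M$ has rank $r_*+d$.

Next, give a derivative of order $j$ weight $j$. By (3.1), $A_k$ has weight $2k$ and $b_k$ has weight $2k+1$. Every minor thus has weight at most $\sum_{k<K}(2k+1)=K^2$.

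Fix the class probabilities. The identities $U=e^\phi$ and $U_1=he^\phi$ give a weight-preserving polynomial bijection between these derivatives at the origin and the moments $m_{\alpha,y}=\mathbb E[Z^\alpha\mathbf 1_{Y=y}]$, $1\le|\alpha|\le K$. So some minor is a nonzero polynomial of degree $r\le K^2$ in these moments.

For a dataset, $m_{\alpha,y}$ is proportional to $\sum_{i:y_i=y}z_i^\alpha$. Take a top-degree monomial $\prod_{l=1}^rm_{\alpha_l,y_l}$ of the minor, and choose distinct data points $i_1,\dots,i_r$ with the corresponding labels. This is possible because $n_0,n_1\ge K^2$.

The monomial $\prod_lz_{i_l}^{\alpha_l}$ involves $r$ distinct points, so it arises from no other product of at most $r$ moments. The minor is therefore a nonzero polynomial in the data points, and vanishes only on a null set.

Finally, part 1 gives openness, and part 3 gives density. $\square$

### A.3 Proof of Theorem 3.3

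Put $\ell=\log(1/\varepsilon)$ and $n=\lceil\ell/\log\ell\rceil$, so that $n\log n\sim\ell$. Define

$$I=[-\sqrt n,\sqrt n]^d,\qquad\Omega=I\times[\beta_{t_+},\beta_{t_-}],$$

$$\mathbb D_r=\{(\theta,\beta)\in\mathbb C^{d+1}:\ \max_i|\theta_i|\le r\sqrt n,\ |\beta|\le r(1+\beta_{t_-})\}.$$

Constants depend only on the parameters of the theorem, and $\varepsilon$ is taken small. Call a function *negligible* on a set if its modulus there is at most $\varepsilon e^{Cn}$. Lemma B.1 below applies to every fixed polynomial in the derivatives of $U_y$ and $V_y$.

*Step 1: the residual is negligible.* By (2.1), both $U^2\omega_t$ and $V^2\omega_t$ are at most $U\gamma_{\beta_t}$. Pinsker's inequality gives $\int(\hat h_t-h)^2U\,d\gamma_{\beta_t}\le\varepsilon^2/2$. Hence $\mathcal J(Q)\le\mathcal J(P)\le\varepsilon^2/2$, and for $t\in\mathcal T$,

$$\int(V_1-hV)^2d\omega_t\le2\mathcal J(Q)+2\int(\hat h_t-h)^2V^2d\omega_t\le2\varepsilon^2 .$$

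Let $E=UV_1-U_1V=U(V_1-hV)$. On $I$, we have $U\le e^{C\sqrt n}$, and the Lebesgue density of $\omega_t$ is at least $e^{-Cn}$. By Lemma B.1(a), $E$ is negligible on $\mathbb D_2$. By Cauchy's estimates, its derivatives of any fixed order are negligible on $\mathbb D_1\supset\Omega$.

*Step 2: elimination.* Since $hV=V_1-E/U$ and $DV=DV_1=0$,

$$L_0V=-D(E/U),\qquad L_1V=-D^2(E/U),\qquad L_{k+1}V=L_0(L_kV)-L_k(L_0V).$$

Thus each $L_kV$ is a linear combination of derivatives of $E$. Its coefficients are polynomials in $1/U$ and the derivatives of $U$ and $U_1$, so they are at most $e^{C\sqrt n}$ on $\Omega$. It follows that $L_kV$ is negligible on $\Omega$ for $k<K$.

Subtracting $(V/U)L_kU=0$ and multiplying by $U$ gives

$$A_k:(U\nabla^2V-V\nabla^2U)+b_k\cdot W=U\,L_kV,\qquad W:=U\nabla V-V\nabla U. \tag{A.4}$$

As $\Pi(P)\ge\kappa$, some minor $\Gamma$ of order $r_*+d$ has $|\Gamma(0,0)|\ge c_0$, with $c_0>0$ depending only on $d$ and $\kappa$. Wherever $\Gamma\ne0$, (A.3) shows that each coordinate vector in $\{0\}\times\mathbb R^d$ is a combination of the rows used in $\Gamma$. By Cramer's rule, each coefficient is zero or a cofactor divided by $\Gamma$.

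Applying these combinations to (A.4) shows that $\Gamma W$ is negligible on $\Omega$. So is $GW$, where $G=U^{2K^2}\Gamma$. By the weight bound in Appendix A.2, $G$ is a polynomial in the derivatives of $U$ and $U_1$.

*Step 3: division by $G$.* Let $g$ be a median of $|G|$ on $\Omega$. Lemma B.1(b) gives

$$c_0\le|G(0,0)|\le e^{Cn}(\varepsilon+g).$$

Since $\varepsilon e^{Cn}\to0$, we get $g\ge e^{-C'n}$. Hence $W$ is negligible on at least half of $\Omega$. By Lemma B.1(b) again, it is negligible on $\mathbb D_2$.

*Step 4: moments.* Set $\beta=0$ and take $\theta\in I$. We have $\nabla(V/U)=W/U^2$ and $U=e^{O(\sqrt n)}$, while $V/U=1$ at $\theta=0$. Integrating along segments shows that $V-U$ is negligible on $I\times\{0\}$. So is $V_1-U_1=E/U+h(V-U)$.

Apply Lemma B.1(b) to $(\theta,\beta)\mapsto(V_y-U_y)(\theta,0)$, followed by Cauchy's estimates. The moments $m_\alpha$ of $Q(\cdot,y)-P(\cdot,y)$ satisfy

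$$|m_\alpha|\le\varepsilon e^{Cn}\,\alpha!\,n^{-|\alpha|/2}.$$

In particular, $Q(y)\ge\kappa/2$.

Insert this bound in (2.2) for $|\alpha|\le4n$, where $\alpha!\le(4n)^{|\alpha|}$. For larger $|\alpha|$, use $|m_\alpha|\le2R^{|\alpha|}$. At $\beta=\beta_\delta$, we obtain

$$\int(V_y-U_y)^2d\gamma_\beta\le\varepsilon^2e^{Cn}+4\sum_{k>4n}\frac{(dR^2\beta)^k}{k!}\le\varepsilon^2e^{C'n}.$$

*Step 5: the KL bound.* Bounding KL by the $\chi^2$ divergence and using (2.1),

$$D_{\rm KL}(p_\delta\|q_\delta)\le\sum_y\int\frac{(U_y-V_y)^2}{V_y}\,d\gamma_\beta\le C\sum_y\int(U_y-V_y)^2e^{R|\theta|}\,d\gamma_\beta .$$

The region $|\theta|\le n$ contributes at most $\varepsilon^2e^{Cn}$. Its complement contributes at most $C\int_{|\theta|>n}e^{3R|\theta|}d\gamma_\beta\le e^{-n^2/C}\le\varepsilon^2$. Since $e^{Cn}\le\varepsilon^{-2C/\log\ell}$, the theorem follows. $\square$

### A.4 Proof of Theorem 3.4

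Take $\ell$ and $n$ as above. Suppose $P(dz,1)\ge2a\,dz$ on the cube, with $a>0$. Let $\eta$ be the signed measure on the cube whose density is $a$ times the Legendre polynomial of degree $n$ in the rescaled first coordinate.

Then $|\eta|\le P(\cdot,1)/2$, all moments of $\eta$ of order below $n$ vanish, and $|\int z_1^n\,d\eta|\ge e^{-Cn}$. For $\tau\in(0,1]$, obtain $Q$ by adding $\tau\eta$ to class $1$ of $P$. Part 1 holds once $n>K$.

Let $F(\theta,\beta)=\int e^{\theta\cdot z-\beta|z|^2/2}\eta(dz)$, so that $|F|\le U_1/2$. Put

$$N_t=\int F^2\,d\gamma_{\beta_t},\qquad\chi_t=\int\frac{F^2}{U_1}\,d\gamma_{\beta_t}.$$

By (2.2),

$$N_\delta\ge(\beta_\delta/\beta_{t_-})^nN_{t_-},\qquad N_{t_-}\ge e^{-Cn}/n!\ge\varepsilon^2 .$$

For $t\in\{\delta,t_-\}$, (2.1) gives $U_1=e^{O(n^{2/3})}$ on $\{|\theta|\le n^{2/3}\}$. The complement contributes at most $e^{-n^{4/3}/C}=o(\varepsilon^2)$ to $N_t$ and to $\chi_t$. Hence, for a suitable $\Lambda=e^{Cn^{2/3}}$,

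$$\chi_{t_-}\le\Lambda N_{t_-},\qquad\chi_\delta\ge N_\delta/\Lambda .$$

Choose $\tau^2=\varepsilon^2/(2\Lambda N_{t_-})\le1$. As $V_1\ge U_1/2$, we have $D_{\rm KL}(p_{t_-}\|q_{t_-})\le2\tau^2\chi_{t_-}\le\varepsilon^2$. Data processing and the chain rule give part 2.

Since also $V_1\le3U_1/2$,

$$H^2(p_\delta,q_\delta)\ge\frac{\tau^2\chi_\delta}{5}\ge\frac{\varepsilon^2}{10\Lambda^2}\Big(\frac{\beta_\delta}{\beta_{t_-}}\Big)^n .$$

Part 3 follows because $\beta_\delta>\beta_{t_-}$ and $\log\Lambda=o(n)$. $\square$

### A.5 Proof of Theorem 3.5

Norms of functions of $z$ are taken under $\gamma_1$, and $T_t$ denotes the Ornstein–Uhlenbeck semigroup. We use the following standard facts [J97].

- Hypercontractivity gives $\|S\|_r\le r-1$ for $r\ge2$.
- The transform $w^\sharp(u)=\mathbb E\,w(u+\xi)$ is an isometry from $L^2(\gamma_1)$ onto Fock space. There, the monomials are orthogonal, $\|u^\alpha\|^2=\alpha!$, and $\partial_i$ is adjoint to multiplication by $u_i$.
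- We have $(T_tw)^\sharp(u)=w^\sharp(\lambda_tu)$. For polynomial $f$, also $(fw)^\sharp=\sum_j\frac1{j!}\nabla^jf^\sharp\cdot\nabla^jw^\sharp$.

**Upper bound.** Put $G=S^2$, $G_t=T_tG$ and $\ell=\log(1/\varepsilon)$. Let $w_y$ be the density of $2Q(\cdot,y)$ with respect to $\gamma_1$, so that $w_0+w_1\le B(1+G)$. If $h^Q_t$ is the Bayes classifier of $Q$, then

$$e_t:=T_tw_1-G_t\,T_tw_0=(1+G_t)(T_tw_0+T_tw_1)(h^Q_t-h_t).$$

Thus $|e_t|\le B(1+G_t)^2|h_t^Q-h_t|$. Pinsker's inequality gives $\int(1+G_t)(h^Q_t-h_t)^2d\gamma_1\le\varepsilon^2$.

Since $\|G_t\|_r\le4r^2$, the event $\{G_t>C\ell^2\}$ has probability at most $\varepsilon^4$. Splitting on this event and using Cauchy–Schwarz gives $\|e_t\|_2\le C\varepsilon\ell^3$.

As $G$ has degree four, define the quartic polynomial in $r$

$$\Psi_r(u)=\Big[w_1^\sharp-\sum_{j=0}^4\frac{r^j}{j!}\nabla^jG^\sharp\cdot\nabla^jw_0^\sharp\Big](\lambda_{t_*}u).$$

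At $r=\lambda_t^2$, it equals $(T_{t_*-t}e_t)^\sharp$. So its Fock norm is at most $C\varepsilon\ell^3$ at five fixed values of $r$. By interpolation, the same holds for its linear coefficient.

A direct computation gives $G^\sharp(u)=1+(|u|^4+4|u|^2)/(2d)$. With $F=u\cdot\nabla(T_{t_*}w_0)^\sharp$, the linear coefficient is therefore

$$-\frac{2\lambda_{t_*}^2}{d}\,(|u|^2+a)F,\qquad a=2/\lambda_{t_*}^2 .$$

The homogeneous parts of $F$ decay geometrically in norm, so we may take adjoints. Since $[\Delta,|u|^2]=2d+4\,u\cdot\nabla$,

$$\|(|u|^2+a)F\|^2=\|(\Delta+a)F\|^2+\langle F,(2d+4\,u\cdot\nabla)F\rangle\ge2d\,\|F\|^2 .$$

Hence $\|F\|\le C\sqrt d\,\varepsilon\ell^3$.

The operator $u\cdot\nabla$ multiplies the part of degree $k$ by $k$. With $m=\int w_0\,d\gamma_1$, it follows that $\|T_{t_*}w_0-m\|_2\le\|F\|$. The function

$$T_{t_*}w_1-mG_{t_*}=e_{t_*}+G_{t_*}(T_{t_*}w_0-m)$$

then has $L^1$ norm at most $C\sqrt d\,\varepsilon\ell^3$. So the signed measure $q_{t_*}-m\,p_{t_*}$ has total variation norm of this order. Comparing total masses gives the same bound on $|m-1|$, which proves the claim.

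**Lower bound.** For $0\le\tau\le1/2$, let $Q=(1+\tau\sin z_1)P$. This is a probability law by symmetry. Class $0$ alone shows that $\mathrm{TV}(p_{t_*},q_{t_*})\ge c\tau$.

Write $G=G'+G''$, where $G'=\big(S-(z_1^2-1)/\sqrt{2d}\big)^2$ does not depend on $z_1$, and $\|G''\|_2\le C/\sqrt d$. Since $T_t$ acts independently on the coordinates, $G'$ cancels from $e_t$. Thus $|e_t|\le2\tau\,T_t|G''|$.

We also have $T_tw_0\ge1/2$ and $T_tw_1\ge G_t/2$, with $G_t(x)\ge\operatorname{Var}S(\lambda_tx+\sigma_t\xi)\ge\sigma_t^4$. Bounding the Bernoulli KL by $\chi^2$ gives

$$\mathcal L_t(h_t^Q)\le\frac12\int\frac{e_t^2}{(1+G_t)\,T_tw_0\,T_tw_1}\,d\gamma_1\le\frac{C\tau^2}{d}.$$

It remains to take $\tau$ to be a small constant multiple of $\sqrt d\,\varepsilon$. $\square$

## B Supporting lemma

We keep the notation of Appendix A.3.

**Lemma B.1.** *Let $F$ be entire on $\mathbb C^{d+1}$ and real on $\mathbb R^{d+1}$, with $|F(\zeta)|\le Ae^{A|\zeta|}$. For small $\varepsilon$,*

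$$\sup_{\mathbb D_2}|F|\le e^{Cn}(\varepsilon+N),$$

*where $N$ may be either of the following:*

- *(a) $\max_{t\in\mathcal T}\|F(\cdot,\beta_t)\|_{L^2(I)}$;*
- *(b) $\sup_{\Omega'}|F|$, for any measurable $\Omega'\subset\Omega$ with $|\Omega'|\ge|\Omega|/2$.*

*The constant $C$ and the threshold on $\varepsilon$ depend only on $A,d,t_-,t_+$.*

*Proof.* By Cauchy's estimate, the homogeneous Taylor term of $F$ of degree $k$ is at most $A(eA|\zeta|/k)^k$. On $\mathbb D_2$ we have $|\zeta|\le C\sqrt n$. The terms with $k>m:=4n$ therefore sum to at most $e^{-2n\log n+O(n)}\le\varepsilon$. It suffices to prove $\sup_{\mathbb D_2}|F|\le e^{Cn}N$ for polynomials $F$ of degree at most $m$.

(a) For $t\in\mathcal T$, expand $F(\cdot,\beta_t)$ in orthonormal tensor Legendre polynomials on $I$. Each is at most $e^{Cm}$ on $\{\max_i|\theta_i|\le2\sqrt n\}$. Hence $|F(\theta,\beta_t)|\le e^{Cn}N$ there.

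For $0\le j\le m$, choose $t_j\in\mathcal T$ within $1/\ell$ of $t_-+j(t_+-t_-)/m$. Since $m/\ell\to0$, we have $|\beta_{t_j}-\beta_{t_k}|\ge|j-k|/(Cm)$. On $\{|\beta|\le2(1+\beta_{t_-})\}$, the Lagrange basis polynomials for these nodes are bounded by

$$\frac{(Cm)^m}{j!\,(m-j)!}\le e^{C'm}.$$

Interpolation in $\beta$ proves (a).

(b) The multivariate Remez inequality [BG73] states that, for a real polynomial of degree $m$, a convex body $\Omega\subset\mathbb R^k$ and a measurable subset $\Omega'$ of positive volume,

$$\sup_\Omega|F|\le\big(4k\,|\Omega|/|\Omega'|\big)^m\sup_{\Omega'}|F|.$$

This bounds the quantity in (a) by $e^{Cn}\sup_{\Omega'}|F|$, so (b) follows from (a). $\square$
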